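# Tight VC Bounds for Relational Classification based on the Sizes of the Independent Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational classification (RC) learns from $N$ objects that fall into independent subsets and are correlated within each subset. Wang, He, Fang and Zhang bounded its generalization gap using the number $k$ of subsets, a dependence strength $d$ and the VC dimension $V$. We determine the worst-case expected gap up to absolute constants, for every $V$, every $d$ and all subset sizes. We assume zero-one loss, fixed subsets, and that the loss of each classifier obeys the autocorrelation condition behind their bound. The $V$ largest subsets contribute their whole size to the gap, and the others contribute only a variance term. We then study algorithms that output a member of the class, for $V\ge2$ and a fixed, known $d<1$. With at most $V$ subsets, the minimax excess risk is one, however large the subsets are. With $V+1$ sufficiently large subsets of equal size, it has the i.i.d. order $\sqrt{V/N}$.

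**Keywords:** *Relational Classification, Lower Bound, VC Dimension, Independent Subsets, Autocorrelation*

## 1. Introduction

In relational data, linked objects tend to resemble one another. The dependency graph often splits into components, called independent subsets. Dhurandhar and Dobra [2, 3] described such data by the number $k$ of subsets and the strength $d$ of the autocorrelation inside them, and proved concentration for one fixed classifier. Wang et al. [1] used this result to derive a bound for a class of VC dimension $V$. Their bound adds a term of order $(1-k/N)d$ to the usual VC term.

General theories do not identify the correct bound. Graph-dependence methods [4] ignore $d$, and give order $\sqrt{V/k}$ for subsets of equal size. Sequential complexities [5] ignore the independence between subsets, and require finite Littlestone dimension. Variance-sensitive maximal inequalities [6] can be applied to the subset sums, but lose logarithmic factors. The closest work on learning is that of Tu, Frostig and Soltanolkotabi [7]. They showed that linear regression, under a small-ball condition, attains its i.i.d. rate once the number of independent trajectories is of the order of the dimension.

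In this paper we obtain three results for the model of Section 2.

1. We find the exact order of the worst-case gap, with no logarithmic loss. The factor $1-k/N$ in [1] cannot be improved without knowing the subset sizes, and the factor $d$ multiplying it cannot be kept.
2. For $V\ge2$ and $d<1$, we show that selecting a near-optimal member of every class is possible exactly when the number of objects outside the $V$ largest subsets tends to infinity. When this number is large enough, our algorithm attains the i.i.d. rate, even where the gap is of constant order.
3. When $V\ge24k$, learning remains impossible for identically distributed objects and algorithms with arbitrary output.

Several ingredients are borrowed. The martingale representation and the transition at $d=1/2$ are known for correlated Bernoulli and reinforced processes [8, 9]. Our examples use Simon's copying scheme [10], and the first also uses bisection of thresholds [11, 5]. Lemma 2 develops Catoni's use of many shadow samples [12], with a number of copies exponential in the range of the summands. Our algorithm starts from an empirical cover, as in [13], and its analysis uses the second-order inequality of [14].

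## 2. Preliminaries

### 2.1. Set up

An object is a pair $z=(x,y)\in\mathcal X\times\{0,1\}$. Let $\Theta$ be a class of classifiers $h:\mathcal X\to\{0,1\}$ of VC dimension at most $V$, where $V\ge1$. Write $\ell_h(z)=\mathbf 1[h(x)\ne y]$. As in the empirical risk of [1], a classifier acts on one attribute vector at a time.

The sample consists of independent subsets $S_j=(Z_{j,1},\dots,Z_{j,n_j})$, $j\le k$, with fixed sizes $n_1\ge\dots\ge n_k\ge1$ summing to $N$. The empirical risk $\hat R(h)$ is the average of $\ell_h$ over all objects.

All spaces are standard Borel, the map $(h,x)\mapsto h(x)$ is Borel, and probability measures are completed. The letters $c,C$ denote positive absolute constants. We use three published facts.

- **(F1)** On $m\ge V$ points, $\Theta$ induces at most $(em/V)^V$ labelings [15].
- **(F2)** For every probability measure $Q$ and $0<\epsilon\le1$, $\Theta$ contains an $\epsilon$-net for the distance $Q(h\ne g)$ of size at most $e(V+1)(2e/\epsilon)^V\le(30/\epsilon)^V$ [16].
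- **(F3)** For a class of VC dimension $V$ and $N\ge V$ i.i.d. objects, every algorithm has expected excess risk at least $c\sqrt{V/N}$ under some distribution [15, Chapter 5].

### 2.2. Dependence Measures

We read the hypothesis of [1, Theorem 1] as a condition on the losses within each subset, holding without error.

**Definition 1.** The sample has *dependence strength* $d\in[0,1]$ for $\Theta$ if there is a risk function $R$ such that, for all $h\in\Theta$ and all $j$, we have $E\ell_h(Z_{j,1})=R(h)$ and

$$E[\ell_h(Z_{j,i})\mid Z_{j,1},\dots,Z_{j,i-1}]=\frac d{i-1}\sum_{l<i}\ell_h(Z_{j,l})+(1-d)R(h),\qquad i\ge2. \tag{1}$$

Every object then has expected loss $R(h)$. Our bounds use the quantities

$$H=\sum_{j\le \min(V,k)}n_j,\qquad T=N-H,\qquad \sigma(n)^2=\sum_{i=1}^n(n/i)^{2d},\qquad \Sigma=\sum_{j>V}\sigma_j^2,$$

where $\sigma_j=\sigma(n_j)$. The function $\sigma$ is increasing, and

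$$n\le\sigma(n)^2\le2n^2,\qquad \sigma(2n)^2\le5\sigma(n)^2. \tag{2}$$

The last inequality follows by separating even and odd $i$.

## 3. Worst-Case Measures of RC Models

**Definition 2.** Fix $V$, $d$ and the subset sizes. The *worst-case gap* and the *minimax excess risk* are

$$\Gamma=\sup_\Theta\ \sup_{\text{laws}}\ E\sup_{h\in\Theta}|R(h)-\hat R(h)|,\qquad 
\mathcal E=\sup_\Theta\ \inf_{\hat h}\ \sup_{\text{laws}}\Big(ER(\hat h)-\inf_{h\in\Theta}R(h)\Big).$$

Here $\Theta$ ranges over classes of VC dimension at most $V$, and the laws are those of Definition 1. The algorithm $\hat h$ may be randomized and outputs a member of $\Theta$. It knows $d$, the subsets and the order within them.

The subsets and $d$ are deterministic here. In the notation of [1], this is the perfectly stable case $s_k=s_d=0$, $e_k=k/N$, $e_d=d$. At fixed confidence, Theorem 2 of [1] then asserts

$$R(h)\le\hat R(h)+O\Big(\sqrt{V\ln(eN/V)/N}\Big)+4(1-k/N)\,d. \tag{3}$$

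That paper also estimates $d$ by a divergence statistic. Our comparisons concern the $d$ in (1), on which its proof rests.

## 4. Generalization Bounds

### 4.1. Concentration Inequalities

Write $\Delta_j(h)=\sum_i(\ell_h(Z_{j,i})-R(h))$. The first lemma treats fixed classifiers.

**Lemma 1.** For all real $\lambda$, $Ee^{\lambda\Delta_j(h)}\le e^{\lambda^2\sigma_j^2/2}$. Moreover, there is a probability measure $Q_j$ such that, for all $h,g\in\Theta$ and $|\lambda|\le1/\sigma_j$,

$$Ee^{\lambda(\Delta_j(h)-\Delta_j(g))}\le\exp\Big(C\lambda^2\sigma_j^2\sqrt{Q_j(h\ne g)}\Big).$$

The usual passage to a whole class exchanges single objects with ghost objects. Condition (1) does not permit this. The next lemma exchanges whole subsets among many copies.

**Lemma 2.** Let $S_1,\dots,S_k$ be independent, let $F_j(h,\cdot)$ take values in $[0,e^b]$, and let $M\ge1$ be an integer. Suppose that for every array $(s_j^l)_{j\le k,\,l\le M}$, the class splits into at most $K$ cells such that any $h,g$ in one cell satisfy

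$$F_j(h,s_j^l)=e^{u_{jl}}F_j(g,s_j^l)\quad\text{with}\quad\sum_{j,l}|u_{jl}|\le\eta .$$

Then

$$E\sup_h\prod_{j=1}^k\frac{F_j(h,S_j)}{\max\{1,EF_j(h,S_j)\}}\le K\exp(2\eta+ke^b/M).$$

We will take $M$ proportional to $e^b$. By (F1), the number of labelings then contains the factor $e^{Vb}$, which is the largest possible contribution of $V$ subsets.

### 4.2. Tight Learning Bounds

**Theorem 1.** For all $V\ge1$, $d\in[0,1]$ and all subset sizes,

$$c\,\frac{H+\sqrt{V\Sigma}}N\ \le\ \Gamma\ \le\ C\,\frac{H+\sqrt{V\Sigma}}N .$$

The lower bound holds for the one-sided gap $R-\hat R$, with a finite class and identically distributed objects.

**Theorem 2.** Let $N\ge V\ge2$ and $0\le d<1$. If $k\le V$, then $\mathcal E=1$. If $k>V$, then

$$c\left(\sqrt{\frac VN}+\frac1T\right)\ \le\ \mathcal E\ \le\ \frac C{1-d}\left(\sqrt{\frac VN}+\frac{V\ln(2T)}T\right).$$

The example for $k\le V$ uses objects with different distributions, and it needs the output to lie in $\Theta$. Both restrictions can be removed at the cost of a constant factor in $V$.

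**Theorem 3.** Let $V\ge24k$, and let $d\in[0,1]$ and the subset sizes be arbitrary. There are a class of VC dimension at most $V$ and a family of laws of dependence strength $d$ with the following properties. Under each law, all objects have one distribution $P$, and some member of the class has risk zero. Every algorithm, whatever classifier it outputs, has expected $P$-error at least $1/5$ under one of these laws.

For the lower bounds, the following lemma reduces the construction to $d=0$.

**Lemma 3.** Let $(W_{j,t})_{t\le n_j}$, $j\le k$, have dependence strength $0$ and risk $R$. Set $Z_{j,1}=W_{j,1}$. For $i\ge2$, using independent randomness, let $Z_{j,i}$ be a uniformly chosen earlier $Z_{j,l}$ with probability $d$, and the next unused $W_{j,t}$ otherwise. The resulting sample has dependence strength $d$ and risk $R$. If all $W_{j,t}$ have distribution $P$, so do all $Z_{j,i}$.

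## 5. Learning Framework

### 5.1. Feasibility Analysis

**Equal sizes.** For $k>V$ subsets of size $n$, Theorem 1 gives

$$\Gamma\asymp\frac Vk+\sqrt{\frac Vk}\;\frac{\sigma(n)}n .$$

For fixed $d$, the ratio $\sigma(n)/n$ has order $n^{-1/2}$ if $d<1/2$, order $\sqrt{\ln(en)/n}$ if $d=1/2$, and order $n^{d-1}$ if $d>1/2$. The gap therefore vanishes as $k/V\to\infty$. The last term of (3) does not vanish when $d>0$ and $n\ge2$.

**Unknown sizes.** Given only $k$ and $N\ge V$, for every $d$,

$$\max_{n_1,\dots,n_k}\Gamma\ \asymp\ \sqrt{V/N}+(1-k/N). \tag{4}$$

For the upper bound, note that $H\le V+N-k$ and $\sigma(n)^2\le4+4(n-1)^2$. Also $V(n_j-1)\le N-k$ for $j>V$, so $V\Sigma\le4Vk+4(N-k)^2$. For the lower bound, take $n_1=N-k+1$, and note that $H+\sqrt{V\Sigma}\ge H+\sqrt{VT}\ge\sqrt{VN}/2$.

Thus (3) fails under Definition 1 when $d$ is small, and (4) is the best replacement in the same parameters. The lower bound also rules out the i.i.d.-form bound stated for arbitrary dependent sequences in [17, Theorem 3].

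**Uniform convergence and learning.** Fix $V\ge2$ and $d<1$. Along any sequence of size profiles with $N\ge V$, Theorems 1 and 2 and the bound $\Sigma\le2n_1N$ give

$$\Gamma\to0\iff n_1/N\to0,\qquad\qquad \mathcal E\to0\iff T\to\infty .$$

If $T\ge\sqrt{VN}\ln(2N)$, then $\mathcal E\asymp\sqrt{V/N}$, with constants depending only on $d$. This covers $V+1$ large subsets of equal size, for which $\Gamma\asymp1$.

### 5.2. Learning Framework Design

Since the empirical risk can be misleading, the algorithm first builds a finite list and then shortens it on later objects. The upper bound of Theorem 2 is trivial unless $N\ge64V$ and $T\ge V$, so we assume both.

Define the corrected loss by $\tilde\ell_{j,1}(h)=(1-d)\ell_h(Z_{j,1})$ and

$$\tilde\ell_{j,i}(h)=\ell_h(Z_{j,i})-\frac d{i-1}\sum_{l<i}\ell_h(Z_{j,l}),\qquad i\ge2 .$$

Its conditional mean given the past is $(1-d)R(h)$. Let $\nu_{j,i}$ put mass $1/2$ on the attribute of $Z_{j,i}$ and spread mass $1/2$ uniformly over the attributes of its predecessors. For $i=1$, put all the mass on the attribute of $Z_{j,1}$. Then

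$$|\tilde\ell_{j,i}(h)-\tilde\ell_{j,i}(g)|\le2\nu_{j,i}(h\ne g). \tag{5}$$

Let $\alpha=\sqrt{V/N}$, and let $s^*$ be the largest integer with $4^{s^*}\alpha\le1/2$.

**Algorithm 1: List and eliminate**

1. For $j\le V$, set $m_j=m:=\lceil n_{V+1}/2\rceil$. For $j>V$, choose $m_j\in\{\lfloor n_j/2\rfloor,\lceil n_j/2\rceil\}$ so that $\sum_{j>V}m_j=\lceil T/2\rceil$. Call the first $m_j$ objects of $S_j$ its prefix.
2. List one member of $\Theta$ for each labeling that $\Theta$ induces on the union of the prefixes.
3. Order the remaining objects subset by subset, keeping their internal order. Cut off consecutive batches $I_{s^*},\dots,I_0$ with $|I_s|=\lfloor2^{-s}N/8\rfloor$.
4. For $s=s^*,\dots,0$:
   - Let $\nu_s$ be the average of $\nu_{j,i}$ over $I_s$.
   - Split the list into at most $(60\cdot16^s)^V$ cells of $\nu_s$-diameter at most $16^{-s}$. Use one cell if $s=0$.
   - From each cell, keep one classifier with the least total corrected loss on $I_s$.
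5. Output the surviving classifier.

The prefixes contain at most $N/2+V\le3N/4$ objects, so the batches fit. Since $2^{s^*}\le N^{1/4}$, we have $|I_s|\ge2^{-s}N/16$. The cells exist by (F2).

**Lemma 4.** The least risk in the list of step 2 has expectation at most $\inf_\Theta R+\dfrac{CV\ln(2T)}{(1-d)T}$.

**Lemma 5.** Step 4 increases the least risk in the list by at most $C\alpha/(1-d)$ in expectation.

## 6. Examples

Each example specifies sequences $W_{j,t}$ of strength $0$, to which we apply Lemma 3.

### 6.1. Thresholds

Let $q=2^{n_1+2}$ and $\mathcal X=\{1,\dots,V\}\times\{0,\dots,q-1\}$. The classifiers are $h_\theta(v,u)=\mathbf 1[u\le\theta_v]$ with $\theta\in\{-1,\dots,q-1\}^V$. This class has VC dimension $V$.

Subset $j$ independently draws a uniform component $v_j$, a uniform position $u_1$, and fair bits $y_1,y_2,\dots$. It sets

$$W_{j,t}=((v_j,u_t),y_t),\qquad u_{t+1}=u_t+(2y_t-1)2^{n_1-t}\pmod q .$$

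Each object is uniform on $\mathcal X\times\{0,1\}$. Each label is independent of its attribute and of the past, so the strength is $0$ and $R\equiv1/2$.

### 6.2. A Hidden Polynomial

Let $k_0=\min(k,V)$. Let $\mathcal P$ be the space of real multilinear polynomials in variables $\tau_{j,i}$, where $j\le k_0$ and $i\le n_j$. For a string $a\in[0,1]^t$ with $1\le t\le n_j$, define the subspace

$$U_{j,a}=\Big\{f\in\mathcal P:\ \prod_{i\le t}(\tau_{j,i}-a_i)\text{ divides }f\Big\}.$$

An attribute is either a dummy symbol $*$ or a triple $(j,a,A)$, where $A$ is a coset of $U_{j,a}$. For $w\in\mathcal P$, put $h_w(j,a,A)=\mathbf 1[w\in A]$ and $h_w(*)=1$.

Fix a target $w$ and $p\in(0,1]$. All labels are $1$. Subset $j\le k_0$ draws independent uniform letters $a_{j,1},\dots,a_{j,n_j}$ from $[0,1]$. Independently for each $t$, its $t$-th attribute is $*$ with probability $1-p$. Otherwise it is $(j,a,w+U_{j,a})$, where $a=(a_{j,1},\dots,a_{j,t})$. Each subset $j>k_0$ consists of independent objects with the law of $W_{1,1}$.

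### 6.3. A Hidden Tensor

Let $\kappa=k+1$, $L=10N$, $\gamma(\tau)=(1,\tau,\dots,\tau^\kappa)$ and $D=(\mathbb R^{\kappa+1})^{\otimes L}$. For $a\in[0,1]^t$ with $1\le t\le L$, define

$$D_a=\gamma(a_1)\otimes\dots\otimes\gamma(a_t)\otimes(\mathbb R^{\kappa+1})^{\otimes(L-t)},\qquad U_a=\sum_{i=1}^\kappa D^{\otimes(i-1)}\otimes D_a\otimes D^{\otimes(\kappa-i)} .$$

For $w\in D^{\otimes\kappa}$, let $\beta_1(w),\dots,\beta_{2k}(w)$ be the binary digits of $\lfloor\Lambda\|w\|^2\rfloor\bmod4^k$. The large number $\Lambda$ is chosen in the proof. An attribute is $(a,A,r,b)$, where $A$ is a coset of $U_a$, $r\in\{1,\dots,2k\}$ and $b\in\{0,1\}$. Put

$$h_w(a,A,r,b)=\mathbf 1[w\in A]\,\mathbf 1[\beta_r(w)=b].$$

Fix a target $w$. Subset $j$ independently draws a uniform index $r_j$ and two uniform strings in $[0,1]^L$. It lists the nonempty prefixes of the first string by increasing length, followed by those of the second. It reads $n_j$ consecutive entries, starting at a uniform position in $\{1,\dots,L\}$. An entry $a$ yields the attribute $(a,w+U_a,r_j,b)$, where $b$ is a fresh fair bit, and $h_w$ supplies the label.

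## 7. Conclusion

Under the autocorrelation condition, we have determined the worst-case generalization gap for all subset sizes. For $V\ge2$ and $d<1$, exactly $V+1$ subsets are needed to select a near-optimal member of every class, and they already give the i.i.d. rate when they are large and of equal size. Theorem 2 leaves a factor $V\ln(2T)$ in its second term, and does not determine the dependence on $d$ as $d\to1$. We have not treated subsets that depend on the classifier.

## 8. Appendix

### 8.1. A. Proof of Lemma 1

Drop the index $j$. Let $\xi_i(h)$ be $\ell_h(Z_i)$ minus its conditional mean given the past. By (1), the partial sums of $\Delta(h)$ satisfy $\Delta^{(i)}=(1+\frac d{i-1})\Delta^{(i-1)}+\xi_i$. Hence

$$\Delta(h)=\sum_{i=1}^na_i\xi_i(h),\qquad a_i=\prod_{l=i}^{n-1}(1+d/l)\le2(n/i)^d .$$

The inequality holds because $\sum_{l=i}^{n-1}1/l-\ln(n/i)$ is at most Euler's constant, which is less than $\ln2$. Conditionally, each $\xi_i$ is centered and lies in an interval of length one. Hoeffding's lemma gives the first claim.

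Let $Q$ be the mixture of the laws of the attributes with weights $(n/i)^{2d}/\sigma^2$, and let $Y=\Delta(h)-\Delta(g)$. Orthogonality of martingale differences gives $EY^2\le4\sigma^2Q(h\ne g)$. The first claim and Cauchy–Schwarz give $Ee^{\lambda Y}\le e^{2\lambda^2\sigma^2}$ for all $\lambda$, so $E[Y^2e^{2|Y|/\sigma}]\le C\sigma^2$. For $|\lambda|\le1/\sigma$, it follows that

$$Ee^{\lambda Y}\le1+\tfrac{\lambda^2}2E[Y^2e^{|Y|/\sigma}]\le1+\tfrac{\lambda^2}2\sqrt{EY^2\cdot E[Y^2e^{2|Y|/\sigma}]}\le1+C\lambda^2\sigma^2\sqrt{Q(h\ne g)}.\qquad\blacksquare$$

### 8.2. B. Proof of Lemma 2

Take independent copies $S_j^1=S_j,S_j^2,\dots,S_j^M$, and let $\bar F_j(h)=\frac1M\sum_lF_j(h,S_j^l)$. With the convention $0/0=0$, put

$$G(l_1,\dots,l_k)=\sup_h\prod_j\frac{F_j(h,S_j^{l_j})}{\bar F_j(h)} .$$

For a fixed classifier, the average of this product over all $(l_1,\dots,l_k)$ is at most one. Within a cell, the product of the numerators and the product of the denominators each change by a factor of at most $e^\eta$. So the average of $G$ is at most $Ke^{2\eta}$. All the variables $G(l_1,\dots,l_k)$ have the same law, and thus $EG(1,\dots,1)\le Ke^{2\eta}$.

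Condition on $S_1,\dots,S_k$ and fix $h$. The factors are independent, and Jensen's inequality gives

$$E\left[\frac{F_j(h,S_j)}{\bar F_j(h)}\,\middle|\,S_j\right]\ge\frac{F_j(h,S_j)}{e^b/M+EF_j(h,S_j)}\ge \exp(-e^b/M)\,\frac{F_j(h,S_j)}{\max\{1,EF_j(h,S_j)\}} .$$

Multiply over $j$, take the supremum over $h$, and take expectations. ∎

### 8.3. C. Proof of Lemma 3

Condition on the earlier copying choices and on the $W_{j,t}$ used so far. A copied object has expected loss equal to the past average, and a fresh object has expected loss $R(h)$. The tower property gives (1). Finally, $Z_{j,i}=W_{j,t}$ for a random index $t$ independent of the sequence $W$, which proves the last claim. ∎

### 8.4. D. Proof of Lemma 4

Fix $h^*\in\Theta$ and $\beta>0$, and consider the subclass of those $h$ with $(1-d)(R(h)-R(h^*))\ge\beta$. Suppose $h$ and $h^*$ agree on all earlier objects of a subset. By (1), their loss difference on the next object has conditional mean at least $\beta$. They therefore disagree on it with conditional probability at least $\beta$. Hence

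$$F_j(h,S_j)=e^{\beta m_j}\,\mathbf 1[h=h^*\text{ on the prefix of }S_j]$$

satisfies $EF_j\le1$ and $F_j\le e^b$, where $b=\beta m$.

Apply Lemma 2 with $M=\lceil ke^b\rceil$. Since $k\le V+T\le2T$, we have $M\le4Te^b$. The prefixes in an array contain at most $2VTM$ objects. By (F1), we may take $\eta=0$ and $K=(8eT^2e^b)^V$.

If $h$ agrees with $h^*$ on all prefixes, then $\prod_jF_j\ge e^{Vb+\beta T/2}$. The factor $e^{Vb}$ cancels against the same factor in $K$. So the subclass contains such an $h$ with probability at most

$$e\,(8eT^2)^Ve^{-\beta T/2}.$$

The list contains a classifier $g$ that agrees with $h^*$ on all prefixes. Integrating the minimum of this bound and one over $\beta$ gives $(1-d)E(R(g)-R(h^*))_+\le CV\ln(2T)/T$. Now let $R(h^*)$ tend to $\inf R$. ∎

### 8.5. E. Proof of Lemma 5

Reveal the prefixes first, and then the other objects in the order of step 3. The subsets are independent, so each corrected loss still has conditional mean $(1-d)R(h)$.

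The list entering round $s$ is determined before batch $I_s$. Its size $K_s$ satisfies $\ln K_s\le CV(s+1)$. For $s<s^*$, this follows from the previous round. For $s=s^*$, it follows from (F1) and $1/\alpha<2\cdot4^{s^*+1}$.

Condition on everything before $I_s$, and set $\lambda=4^s\alpha\le1/2$. For $h,g$ in the list and $t\in I_s$, put

$$u_t=\tfrac12(\tilde\ell_t(h)-\tilde\ell_t(g))\in[-1,1],\qquad\mu=\tfrac12(1-d)(R(h)-R(g)).$$

Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the conditional mean of $e^{-\lambda u_t-\lambda^2u_t^2}$ is at most $1-\lambda\mu\le e^{-\lambda\mu}$. Thus $E\exp\sum_t(\lambda\mu-\lambda u_t-\lambda^2u_t^2)\le1$. Sum over the pairs and apply Jensen's inequality. With bars denoting batch averages, this gives

$$E\max_{h,g}\big(\mu-\bar u-\lambda\overline{u^2}\big)\le\frac{2\ln K_s}{\lambda|I_s|}\le C\alpha(s+1)2^{-s}.$$

Take $g$ of least risk in the list, and let $h$ be the survivor of its cell. Then $\bar u\le0$, and (5) gives $\overline{u^2}\le\nu_s(h\ne g)\le16^{-s}$. The expected increase of the least risk in round $s$ is therefore at most $C\alpha(s+1)2^{-s}/(1-d)$. Sum over $s$. ∎

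### 8.6. F. Proof of Theorem 1

**Upper bound.** The subsets $j\le V$ contribute at most $H$ to $N|R-\hat R|$, so assume $k>V$. Put $B=2n_{V+1}+\sqrt{\Sigma/V}$. Since $VB\le2H+\sqrt{V\Sigma}$, it suffices to prove

$$E\sup_h\Big|\sum_{j>V}\Delta_j(h)\Big|\le CVB. \tag{6}$$

*Grouping.* By (2), the sets

$$J_r=\{j>V:\ 2^{-r-1}B<\sigma_j\le2^{-r}B\},\qquad r\ge0,$$

partition the remaining indices. Since $\Sigma\le VB^2$, we have $|J_r|\le4^{r+1}V$.

Let $b_r$ be the largest subset size in $J_r$, or zero if $J_r$ is empty. If $j\in J_r$ and $j'\in J_{r'}$ with $r'\ge r+3$, then $\sigma_{j'}<\sigma_j/4$. By (2), this implies $2n_{j'}<n_j$. Summing within each residue class modulo three gives $\sum_rb_r\le6n_{V+1}\le3B$.

Let $Q=\Sigma^{-1}\sum_{j>V}\sigma_j^2Q_j$. By concavity,

$$\sum_{j>V}\sigma_j^2\sqrt{Q_j(h\ne g)}\le VB^2\sqrt{Q(h\ne g)}. \tag{7}$$

Let $\pi_sh$ be a nearest point to $h$ in a $16^{-s}$-net for $Q$ given by (F2). For $s=0$, use a one-point net. For $j\in J_r$, write

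$$\Delta_j(h)=\Delta_j(\pi_0h)+\sum_{s=1}^r\big[\Delta_j(\pi_sh)-\Delta_j(\pi_{s-1}h)\big]+\big[\Delta_j(h)-\Delta_j(\pi_rh)\big].$$

By Lemma 1, the sum of the first terms has expected absolute value at most $\sqrt\Sigma\le VB$.

*Links.* The link at level $s$ is summed over $j\in\bigcup_{r\ge s}J_r$. For these $j$, Lemma 1 applies with $\lambda=2^s/B$. At most $e^{CVs}$ pairs $(\pi_sh,\pi_{s-1}h)$ occur, each at $Q$-distance at most $17\cdot16^{-s}$. By independence and (7), each sum has moment generating function at most $e^{CV}$ at $\pm\lambda$. The expected maximum absolute value is thus at most $CVs/\lambda=CVBs2^{-s}$. These bounds sum to at most $CVB$.

*Remainders.* Fix a nonempty $J_r$ and a sign. Apply Lemma 2 to the subsets in $J_r$, with

$$\lambda=2^r/B,\qquad F_j(h,S_j)=e^{\pm\lambda[\Delta_j(h)-\Delta_j(\pi_rh)]},\qquad b=2\lambda b_r,\qquad M=\lceil4^re^b\rceil .$$

Lemma 1 and (7) give $\prod_j\max\{1,EF_j\}\le e^{CV}$. Also $|J_r|e^b/M\le4V$.

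An array contains $N'\le4^{r+1}VBM$ objects. Put $\epsilon=1/(8^rM)$, so that $\lambda N'\epsilon\le4V$. Sort the classifiers into cells according to three values:

- the point $\pi_rh$;
- a nearest point in an $\epsilon$-net for the empirical measure of the array;
- the integer $\lfloor R(h)/\epsilon\rfloor$.

Two classifiers in one cell disagree on at most $2\epsilon N'$ objects, and their risks differ by at most $\epsilon$. So we may take $\eta=12V$. By (F2), the number of cells is at most

$$(30\cdot16^r)^V(30/\epsilon)^V(2/\epsilon)\le e^{CV(r+1+b)}.$$

Lemma 2 for both signs, followed by Jensen's inequality, gives

$$E\sup_h\Big|\sum_{j\in J_r}[\Delta_j(h)-\Delta_j(\pi_rh)]\Big|\le\frac{CV(r+1+b)}\lambda\le CV\big(B(r+1)2^{-r}+b_r\big).$$

Summing over $r$ proves (6).

**Lower bound.** Use Section 6.1 and Lemma 3. For a threshold $\theta$ on component $v_j$, define the gain $g_j(\theta)=\sum_i(\frac12-\ell_\theta(Z_{j,i}))$. Then

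$$N\sup_h(R(h)-\hat R(h))=\sum_{v=1}^VG_v,\qquad G_v=\max_\theta\sum_{j:v_j=v}g_j(\theta).$$

Given the components $v_j$, the gains are independent across $j$, and each has mean zero at every fixed $\theta$. The two constant classifiers have opposite gains, so every maximum here is nonnegative.

With probability $1/2$, subset $j$ starts at $q/4\le u_1<3q/4$, and then its positions never wrap around. In that case $u_{n_1+1}-u_t$ has the sign of $2y_t-1$, because each step exceeds the sum of all later steps. The threshold $u_{n_1+1}$ then makes no error on $S_j$. Hence $E\max_\theta g_j(\theta)\ge n_j/4$.

On each component, choose the threshold that maximizes the gain of the first subset assigned to it. The other subsets on that component contribute zero in expectation. A subset $j\le V$ is first on its component with probability $(1-1/V)^{j-1}\ge1/e$. Therefore

$$E\sum_vG_v\ge H/(4e). \tag{8}$$

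If $k\le V$, we are done. If $\Sigma/V<\sigma_{V+1}^2$, then $\sqrt{V\Sigma}\le V\sigma_{V+1}\le\sqrt2H$, and (8) again suffices. So assume $\Sigma/V\ge\sigma_{V+1}^2$.

Let $Y_j$ be the sum of $y-\frac12$ over the labels in $S_j$. This is $\Delta_j$ for the constant classifier $0$. By (1), the second moment of its partial sums is multiplied by $1+2d/(i-1)$ and then increased by $1/4$ at step $i$. Using $1+2d/l\ge(1+2/l)^d$, we get

$$EY_j^2=\frac14\sum_{i=1}^{n_j}\prod_{l=i}^{n_j-1}\Big(1+\frac{2d}l\Big)\ge\frac14\sum_{i=1}^{n_j}\Big(\frac{n_j(n_j+1)}{i(i+1)}\Big)^d\ge\frac{\sigma_j^2}8 .$$

Lemma 1 gives $EY_j^2\le\sigma_j^2$ and $EY_j^4\le C\sigma_j^4$.

Put $U=\sum_{j>V}\mathbf 1[v_j=v]Y_j$. The two constant classifiers and Jensen's inequality give $EG_v\ge E|U|$. Since $Y_j$ is independent of $v_j$,

$$EU^2\ge\frac\Sigma{8V},\qquad EU^4\le3\Big(\frac\Sigma V\Big)^2+C\sigma_{V+1}^2\frac\Sigma V\le C\Big(\frac\Sigma V\Big)^2 .$$

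Hölder's inequality gives $E|U|\ge(EU^2)^{3/2}/(EU^4)^{1/2}\ge c\sqrt{\Sigma/V}$. Sum over $v$ and combine with (8). ∎

### 8.7. G. Proof of Theorem 2

Lemmas 4 and 5 give the upper bound. The lower bound $c\sqrt{V/N}$ follows from (F3), since Lemma 3 turns $N$ i.i.d. objects into a sample of strength $d$. For the rest, use Section 6.2. We rely on the following observation: a nonzero multilinear polynomial is divisible by $\tau_{j,i}-a$ for at most one number $a$.

*The VC dimension is at most $V$.* Consider two attributes with the same index $j$. If one string is a prefix of the other, the subspaces are nested, so the cosets are nested or disjoint. Otherwise the strings differ at some position. The subspaces then meet only in zero, so the cosets share at most one point.

In a shattered set of size at least three, any two cosets are non-nested and share at least two points. Its attributes therefore have distinct indices $j$. The dummy belongs to no shattered set. Thus the VC dimension is at most $\max(2,k_0)\le V$.

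*The strength is zero.* The target $h_w$ never errs. Let $w'\ne w$. Whatever the earlier letters are, $w'-w$ lies in the next subspace for at most one value of the next letter. So, after every history, $h_{w'}$ errs with conditional probability exactly $p$. Hence $R(h_{w'})=p\,\mathbf 1[w'\ne w]$, and Lemma 3 applies.

*The target stays hidden.* Draw $w$ with independent standard Gaussian coefficients. With probability $(1-p)^T$, understood as one if $T=0$, all attributes in the subsets $j>k_0$ are dummies. Condition on this event and on all randomness other than $w$, including that of the algorithm. The nonzero multilinear polynomial

$$f=\prod_{j\le k_0}\ \prod_{i\le n_j}(\tau_{j,i}-a_{j,i})$$

belongs to every subspace that occurs in the sample. So the output depends only on the projection of $w$ orthogonal to $f$. The component of $w$ along $f$ is an independent Gaussian, and the output equals $h_w$ with probability zero.

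Therefore $\mathcal E\ge p(1-p)^T$. Take $p=1/(T+1)$. This gives $\mathcal E=1$ when $k\le V$, and $\mathcal E\ge1/(e(T+1))$ otherwise. ∎

### 8.8. H. Proof of Theorem 3

Use Section 6.3. Call a set of strings an antichain if none is a prefix of another.

For an antichain of at most $\kappa+1$ strings, the spaces $D_a$ are linearly independent. To see this, group the strings by their first letter. The vectors $\gamma(a_1)$ of distinct groups are independent by the Vandermonde determinant. Within a group of several strings, delete the first letter and use induction on $L$.

Given an antichain of exactly $\kappa+1$ strings, choose a basis of $D$ that contains a basis of each $D_a$. Then $U_a$ is spanned by the basis tensors having a factor in $D_a$. A basis tensor has only $\kappa$ factors, so

$$\bigcap_aU_a=\{0\}. \tag{9}$$

*VC dimension.* Comparable strings give nested or disjoint cosets. So the strings in a set shattered by the functions $\mathbf 1[w\in A]$ are distinct and form an antichain. By (9), any $\kappa+1$ of its cosets share at most one point. These functions therefore have VC dimension at most $\kappa+1=k+2$.

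By (F1), the $h_w$ induce at most $4^k(8e)^{k+2}<2^{8(k+2)}$ labelings on $8(k+2)$ points. Their VC dimension is less than $8(k+2)\le24k$.

*The laws.* Each entry read is a uniform string whose length is uniform on $\{1,\dots,L\}$. Hence all objects have one law $P_w$, under which $h_w$ has risk zero. The last letter of each entry is independent of the past. For $w'\ne w$, (9) shows that at most $\kappa$ values of this letter put $w'-w$ in $U_a$. So $h_{w'}$ predicts $0$ with conditional probability one, and errs with conditional probability $1/2$. The strength is zero, and Lemma 3 applies.

*The error.* Draw $w$ from the standard Gaussian law. Given $w$, draw the sample and an independent test object from $P_w$. With probability at least $\frac9{10}\cdot\frac12$, no subset reaches its second string and the test index $r$ differs from every $r_j$. Condition on this event and on all randomness other than $w$.

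Choose a nonzero vector in $D_a$ for each of the $k$ full first strings and for the test string. The tensor product $f$ of these $\kappa$ vectors belongs to every $U_a$ that occurs. Let $w^\perp$ be the projection of $w$ orthogonal to $f$. The prediction on the test attribute depends only on $w^\perp$ and on the digits $\beta_{r'}(w)$ with $r'\ne r$.

Given $w^\perp$, the variable $\|w\|^2$ is a constant plus a $\chi_1^2$ variable. The latter has a density, so shifts of size at most $4^k/\Lambda$ change its law by $o(1)$ in total variation as $\Lambda\to\infty$. Hence the conditional law of $\lfloor\Lambda\|w\|^2\rfloor\bmod4^k$ is within $o(1)$ of each of its cyclic shifts, uniformly in the constant. It is therefore within $o(1)$ of their average, the uniform law.

Fix $\Lambda$ so that this distance is at most $0.01$. The test label is $\mathbf 1[\beta_r(w)=b]$, so the prediction is wrong with conditional probability at least $0.49$. The error averaged over $w$ is at least $0.45\cdot0.49>1/5$, and some target attains it. ∎
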